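# On the minimax variance of L-estimators in small Kolmogorov neighbourhoods of the normal distribution

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* L-estimation, Kolmogorov neighbourhood, least favourable prior, minimax variance, robustness, trimmed mean.

*AMS subject classifications:* Primary 62F35, 62G30; secondary 62C20, 49J45.

## ABSTRACT

We study the minimax asymptotic variance of L-estimators of location over the symmetric distributions within Kolmogorov distance $\epsilon$ of the normal, as $\epsilon\to0$. It exceeds Huber's information bound by an explicit integral of order $\epsilon^{11/5}$, less a term of order $\epsilon^{43/15}$ whose constant we determine. The lower bound covers weights of either sign, and explicit nonnegative weights attain it to this accuracy. Every prior which is least favourable to the same accuracy concentrates on distribution functions that oscillate across the Kolmogorov band near the median. The number of these oscillations is of order $\epsilon^{-2/15}$, and we find their limiting density. The best trimmed mean has a larger excess, of order $\epsilon^{7/5}$. For all sufficiently small $\epsilon$ it is inferior to the L-estimator which is efficient at the minimum-information distribution. This disproves a conjecture of Wiens, Wu and Zhou (1998).

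## 1. INTRODUCTION AND SUMMARY

Suppose that the centre of a symmetric distribution $F(x-\theta)$ is estimated from the ordered sample by $n^{-1}\sum_i m(i/(n+1))X_{i:n}$. We allow as a *weight function* any integrable Borel function $m$, bounded on compact subsets of $(0,1)$, which is symmetric about $\frac12$ and has integral one. The variance functional of this L-estimator is

$$V(m,F)=2\int_{1/2}^1\Big\{\int_{[1/2,t]}m\,dF^{-1}\Big\}^2dt. \tag{1.1}$$

It is the asymptotic variance under the usual regularity conditions (Serfling 1980), and we take it as the risk throughout. We use the right-continuous version of $F^{-1}$, and count only half of a jump at $\frac12$. The quantity of interest is

$$V_L(\epsilon)=\inf_m\sup_{F\in\mathcal K_\epsilon}V(m,F),\qquad \mathcal K_\epsilon=\{F\text{ symmetric}:\ \sup_x|F(x)-\Phi(x)|\le\epsilon\}.$$

Let $F_0$ minimize the Fisher information $I(F)$ in $\mathcal K_\epsilon$, and let $m_0$ be the weight function which is efficient at $F_0$. Then $V_L\ge I(F_0)^{-1}$. The smallest positive point $a$ at which $F_0=\Phi-\epsilon$ satisfies $a\sim(45\sqrt{2\pi}\,\epsilon)^{1/5}$ as $\epsilon\to0$. Define

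$$p(y)=\frac{15y-10y^3+3y^5}{8},\qquad r(y)=\{1-p(y)^2\}^{2/3},\qquad \kappa=\int_0^1r(y)\,dy,$$

$$A_\epsilon=2\int_{1/2}^{F_0(a)}m_0(t)^2\{\Phi^{-1}(t+\epsilon)-F_0^{-1}(t)\}\{F_0^{-1}(t)-\Phi^{-1}(t-\epsilon)\}\,dt,$$

$$N_\epsilon=\kappa a\,(32\sqrt{2\pi}\,\epsilon)^{-1/3}.$$

We shall see that $A_\epsilon\sim\frac{200}{231}\sqrt{2\pi}\,\epsilon^2a$. Thus $A_\epsilon\asymp\epsilon^{11/5}$, while $N_\epsilon\asymp\epsilon^{-2/15}$ and $\epsilon^3N_\epsilon\asymp\epsilon^{43/15}$. Our results, all for $\epsilon\to0$, are these.

(1) The minimax variance is

$$V_L(\epsilon)=I(F_0)^{-1}+A_\epsilon-\{8\pi+o(1)\}\,\epsilon^3N_\epsilon. \tag{1.2}$$

An explicit nonnegative weight function $m_*$ has a maximum variance of this form (Theorem 5.2).

(2) Under any prior on $\mathcal K_\epsilon$ whose Bayes risk is $V_L-o(\epsilon^{43/15})$, with probability tending to one $F$ passes $\{1+o(1)\}N_\epsilon$ times from near $\Phi-\epsilon$ to near $\Phi+\epsilon$, between the levels $\frac12$ and $F_0(a)$. The positions of these passages, divided by $a$, have limiting density $r/\kappa$ (Theorem 5.3).

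(3) The maximum variance of $m_0$ exceeds $I(F_0)^{-1}$ by $\{\frac{5437}{800}+o(1)\}A_\epsilon$. For the best trimmed mean the excess is $\{\frac{10}{21}+o(1)\}\epsilon a^2\asymp\epsilon^{7/5}$ (Theorem 6.1).

The problem goes back to Huber (1964), who showed that an M-estimator attains the bound $I(F_0)^{-1}$. In $\mathcal K_\epsilon$ an R-estimator does so too (Collins 1983), and in the gross-errors model the corresponding bound is attained by a trimmed mean (Jaeckel 1971). Sacks and Ylvisaker (1972) discovered that $(m_0,F_0)$ is not a saddlepoint in $\mathcal K_\epsilon$ when $\epsilon$ exceeds about $0.07$. Collins and Wiens (1989) removed the restriction on $\epsilon$, and Wiens (1990) treated general target distributions.

The closest work is that of Wiens, Wu and Zhou (1998). They placed $V_L$ between $I(F_0)^{-1}$ and the maximum variance of the best trimmed mean. They verified that this trimmed mean has a smaller maximum variance than $m_0$ for $0.029\le\epsilon\le0.481$, and conjectured that it does so for all $\epsilon\in(0,\frac12)$. By (3) the conjecture is false. By (1) and (3), as $\epsilon\to0$ the trimmed mean misses the information bound by an unbounded multiple of the necessary amount, and $m_0$ by about $6.8$ times that amount. We know of no earlier published rate for $V_L-I(F_0)^{-1}$.

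Two observations lead to (1.2).

(i) The variance is convex in $F^{-1}$. Nature therefore gains by choosing a random quantile function which has mean $F_0^{-1}$ and lies almost everywhere on an edge of the band. This yields $A_\epsilon$. For the fixed weights $m_0$, the gain from perturbing $F_0$ inside $(-a,a)$ is the observation of Collins and Wiens (1989).

(ii) Long stays on one edge reduce the gain, by an amount of order $\epsilon^2a^3/n^2$ if there are $n$ oscillations. But a quantile function cannot decrease, so it needs time to return from the upper edge to the lower. This costs an amount of order $\epsilon^3n$. The two losses balance at $n\asymp N_\epsilon$.

The balance in (ii), with its cube-root period and sawtooth profile, is familiar from variational models of microstructure; see Müller (1993) and, for varying coefficients, Alberti and Müller (2001). We borrow that picture, and our estimate of the cost of a crossing is in the spirit of Modica and Mortola (1977). Here a one-sided slope constraint replaces their derivative penalty, and we prove directly what is needed.

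The oscillations are a matter of structure rather than of practice: $N_\epsilon$ is roughly $0.30\,\epsilon^{-2/15}$, which grows very slowly. We do not determine $V_L$ at a fixed $\epsilon$, or the value of $\epsilon$ below which $m_0$ is preferable to every trimmed mean.

## 2. PERTURBATIONS OF $F_0$

From now on $\epsilon$ is sufficiently small. Write $f=F_0'$, $\psi=-f'/f$, $k_0=\psi'$ and $I=I(F_0)$, so that $m_0(F_0(x))=k_0(x)/I$. Huber (1964) showed that $f$ and $\psi$ are continuous, that

$$\psi(x)=\lambda\tan(\lambda x/2),\quad x,\quad b\qquad\text{on } [0,a],\ [a,b],\ [b,\infty)\text{ respectively},$$

and that $F_0=\Phi-\epsilon$ on $[a,b]$. As $\epsilon\to0$ we have $a\to0$, $b\to\infty$ and $I\to1$. At a jump, $k_0$ and the weights of Section 3 may be given any value between their one-sided limits.

Put $e=\epsilon/\phi(0)$, $y=x/a$ and $\nu=a(32e)^{-1/3}$. Thus

$$N_\epsilon=\kappa\nu,\qquad a^3=32e\nu^3.$$

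The distances from $F_0^{-1}$ to the two edges of the band are

$$u(x)=\Phi^{-1}(F_0(x)+\epsilon)-x,\qquad l(x)=x-\Phi^{-1}(F_0(x)-\epsilon),$$

with $u=\infty$ where $F_0+\epsilon\ge1$. Both are nonnegative, and $u=0$ on $[a,b]$. On $[0,a]$ let $w=u+l$ and $\vartheta=u/w$.

**LEMMA 2.1.** *We have $e=a^5\{1+O(a^2)\}/45$ and $k_0(a-)=1+a^2/3+O(a^4)$. On $[0,a)$ the product $k_0f$ is constant, $f\le\phi$, and the following hold uniformly:*

(a) *each of $k_0$, $k_0''$ and $f/\phi(0)$ is $1+O(a^2)$, and $\psi(x)=x-x(a^2-x^2)/6+O(a^5)$;*

(b) *$u=e\{1-p(y)\}\{1+O(a^2)\}$ and $l=e\{1+p(y)\}\{1+O(a^2)\}$, where $1-p(y)\asymp(1-y)^3$;*

(c) *$w',w''=O(e)$, $\ \vartheta'=O((1-y)^2/a)$ and $\vartheta''=O(a^{-2})$.*

*Proof.* The equation $\psi(a)=a$ gives $\lambda^2/2=1-a^2/6+O(a^4)$. On $[0,a)$,

$$k_0=(\lambda^2+\psi^2)/2,\qquad k_0'=\psi k_0,\qquad k_0''=k_0^2+\psi^2k_0.$$

These give (a), the value of $k_0(a-)$, and $(k_0f)'=0$.

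On $[-a,a]$ the function $\log(f/\phi)$ has double zeros at $\pm a$ and fourth derivative $-k_0''$. By the remainder formula for Hermite interpolation it equals $-(a^2-x^2)^2\{1+O(a^2)\}/24$. Hence $f\le\phi$, and since $p'(y)=\frac{15}8(1-y^2)^2$,

$$\Delta(x):=F_0(x)+\epsilon-\Phi(x)=\int_x^a(\phi-f)=\frac{\phi(0)a^5}{45}\{1-p(y)\}\{1+O(a^2)\}.$$

The expansion of $e$ follows from $\Delta(0)=\epsilon$. Also $\Delta'=O(e(1-y)^2/a)$ and $\Delta''=x\phi-\psi f=O(e/a^2)$. Now (b) and (c) follow from

$$u=\Delta\int_0^1(\Phi^{-1})'(\Phi(x)+s\Delta)\,ds,\qquad w=\int_{-\epsilon}^{\epsilon}(\Phi^{-1})'(F_0(x)+s)\,ds.\qquad\square$$

Since $\int_0^1p^2=131/231$, the lemma gives

$$A_\epsilon=\frac2{I^2}\int_0^ak_0^2\,ul\,f\ \sim\ \frac{200}{231}\,\phi(0)e^2a. \tag{2.1}$$

We represent $F$ by $\delta(x)=F^{-1}(F_0(x))-x$ for $x\ge0$, with $\delta(0-)=0$. The members of $\mathcal K_\epsilon$ correspond exactly to the right-continuous $\delta$ for which $x+\delta(x)$ is nonnegative and nondecreasing, and $-l\le\delta\le u$. Call these *admissible*. Call an admissible $\delta$ *central* if $\delta(a-)=0$ and $\delta=0$ on $[a,\infty)$.

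Let $\langle g,h\rangle=\int_0^\infty ghf$, with norm $\|\cdot\|$, and for a function $k$ put

$$\psi_k(x)=\int_0^xk,\qquad T_k\delta(x)=\int_{[0,x]}k\,d\delta.$$

If $k=I\,m\circ F_0$, then $\int_x^\infty\psi f=f(x)$ gives $\langle\psi,\psi_k\rangle=\int_0^\infty kf=I/2=\|\psi\|^2$. Moreover

$$V(m,F)=I^{-1}+2I^{-2}R(k,\delta),\qquad R(k,\delta):=\|\psi_k+T_k\delta\|^2-\|\psi\|^2. \tag{2.2}$$

For $k$ smooth on $[0,a)$ define

$$S_k\delta(x)=k(x)\delta(x)1\{x<a\}-\int_0^{x\wedge a}k'\delta,\qquad S=S_{k_0}.$$

For central $\delta$, integration by parts shows that $T_{k_0}\delta=S\delta$. Finally, put

$$W(x)=\int_x^a\delta,\qquad D(\delta)=\int_0^a(u-\delta)(l+\delta)+\int_0^aW^2. \tag{2.3}$$

The two terms of $D$ are the two losses described in (ii).

**LEMMA 2.2.** *Uniformly over admissible $\delta$,*

$$\|S\delta\|^2=\int_0^ak_0^2\delta^2f-\{\phi(0)+O(a)\}\int_0^aW^2, \tag{2.4}$$

*and consequently*

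$$\|S\delta\|^2-\int_0^ak_0^2(u-l)\,\delta f=\tfrac12I^2A_\epsilon-\{\phi(0)+O(a)\}D(\delta). \tag{2.5}$$

*Proof.* Let $\rho(x)=\int_0^{x\wedge a}k_0'\delta$, and let $c_0=\phi(0)+O(a^2)$ be the constant value of $k_0f$. Then

$$\|S\delta\|^2=\int_0^ak_0^2\delta^2f-2c_0\int_0^a\delta\rho+\|\rho\|^2.$$

We have $W'=-\delta$ and $W(a)=\rho(0)=k_0'(0)=0$. Two integrations by parts give

$$2\int_0^a\delta\rho=2\int_0^aWk_0'\delta=\int_0^ak_0''W^2.$$

Also $\rho(x)=-k_0'(x)W(x)+\int_0^xk_0''W$ on $[0,a]$, so that $\|\rho\|^2=O(a)\int_0^aW^2$. This proves (2.4). For (2.5), use $\delta^2-(u-l)\delta=ul-(u-\delta)(l+\delta)$. $\square$

## 3. CONSTRUCTION OF $m_*$

We alter $m_0$ on the central interval so as to produce the linear term on the left of (2.5). On $[0,a]$ define $\gamma$ and $\Psi$ by

$$\gamma'=\tfrac12k_0^2(u-l),\qquad\int_0^a\gamma f=0,\qquad \Psi(x)=\frac1{f(x)}\int_0^x\gamma f.$$

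Then $\Psi(0)=\Psi(a)=0$, and we put $\Psi=0$ on $(a,\infty)$. Let $\sigma=\int_0^a\Psi'f=\langle\psi,\Psi\rangle$, and define the symmetric weight function $m_*$ by

$$m_*(F_0(x))=\frac{k_0(x)+\Psi'(x)}{I+2\sigma},\qquad x\ge0. \tag{3.1}$$

**THEOREM 3.1.** *For small $\epsilon$ we have $m_*\ge0$, and uniformly over $F\in\mathcal K_\epsilon$,*

$$V(m_*,F)\le I^{-1}+A_\epsilon-\{2\phi(0)+o(1)\}D(\delta)+O(\epsilon^3).$$

*Proof.* On $[0,a)$ we have $\Psi'=\psi\Psi+\gamma$ and $\gamma=O(ea)$. Hence

$$\Psi=O(ea^2),\qquad\Psi'=O(ea),\qquad\Psi''=O(e),\qquad\sigma=O(ea^4).$$

So $k=k_0+\Psi'$ is nonnegative, and $k(a-)>1$ by Lemma 2.1. For almost every $x$, integration by parts gives

$$T_k\delta(x)=S_k\delta(x)+\delta(x)1\{a<x<b\}+\{k(a-)-1\}\delta_a1\{x>a\}+\delta_b1\{x>b\},$$

where $\delta_a$ and $\delta_b$ lie between the one-sided limits of $\delta$ at $a$ and at $b$. The last three terms are nonpositive, because $u$ is continuous at $a$ and $b$ and vanishes between them. On the other hand $\psi_k+T_k\delta\ge0$, because $k\ge0$ and $x+\delta(x)$ is nonnegative and nondecreasing. Therefore

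$$\|\psi_k+T_k\delta\|^2\le\|\psi_k\|^2+2\langle\psi_k,S_k\delta\rangle+\|S_k\delta\|^2. \tag{3.2}$$

The first term on the right is $I/2+2\sigma+\|\Psi\|^2$, and $\|\Psi\|^2=O(e^2a^5)=O(e^3)$. The third is $\|S\delta\|^2+O(e^3)$, since $S\delta=O(e)$ and $S_k\delta-S\delta=O(e^2a)$ uniformly. For the second, Fubini's theorem gives

$$\langle\psi_k,S_k\delta\rangle=\int_0^a\delta(x)\Big\{(k\psi_k-k')f-k'\int_x^a\Psi f\Big\}\,dx.$$

From $k_0'=\psi k_0$ and $\Psi''=k_0\Psi+\psi\Psi'+\gamma'$ we get $k\psi_k-k'=-\gamma'+\Psi\Psi'$. The expression in braces is thus $-\gamma'f+O(ea^4)$, and

$$2\langle\psi_k,S_k\delta\rangle=-\int_0^ak_0^2(u-l)\,\delta f+O(e^3).$$

By (2.5), the right side of (3.2) equals

$$I/2+2\sigma+\tfrac12I^2A_\epsilon-\{\phi(0)+O(a)\}D(\delta)+O(e^3).$$

To obtain $V(m_*,F)$, multiply the left side of (3.2) by $2(I+2\sigma)^{-2}$. The result follows because $(I+4\sigma)(I+2\sigma)^{-2}\le I^{-1}$ and $\sigma A_\epsilon=O(e^3)$. $\square$

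## 4. CONSTRUCTION OF THE PRIOR

A lower bound must hold for all weights, including irregular ones tuned to the prior. The next lemma shows that one additional distribution, given probability $\epsilon$, removes any appreciable advantage of such tuning.

**LEMMA 4.1.** *Let $\delta$ be a random central function with $E\delta(x)=0$ for all $x$. There is a prior $\Pi$ on $\mathcal K_\epsilon$ such that*

$$\inf_m\int V(m,F)\,d\Pi(F)\ge I^{-1}+A_\epsilon-\{2\phi(0)+o(1)\}\,ED(\delta)-O(\epsilon^3).$$

*The error terms are uniform in the law of $\delta$.*

*Proof.* The measure $dx+d\delta$ is nonnegative and has mean $dx$, so $E|d\delta|\le2\,dx$. Similarly $E|\delta|=2E\delta^+\le2u$.

Let $G(x)=\int_x^\infty(S\delta)f$. Since $S\delta$ is $O(e)$ on $[0,a)$ and $O(ea^2)$ beyond, we have $G=O(ea)$ and $G'=O(e)$. The signed measure $E\{G\,d\delta\}$ therefore has a density $\mu=O(ea)$, supported in $[0,a]$. Integration by parts and Lemma 2.1(b) give

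$$M(x):=\int_x^a\frac\mu f=-E\Big\{\frac{G(x)\delta(x)}{f(x)}+\int_x^a\Big(\frac Gf\Big)'\delta\Big\}=O\big(e^2a(1-y)^3\big).$$

Fix a smooth $\chi$ which equals $1$ near $0$ and vanishes on $[\frac12,1]$. Put

$$\zeta(x)=\frac{1-\epsilon}{\epsilon}\{M(x)-M(0)\chi(x/a)\}\quad\text{on }[0,a],$$

and $\zeta=0$ beyond. Then $\zeta(0)=0$, $\zeta=O(ea(1-y)^3)$ and $\zeta'=O(a)$. Hence $\zeta$ is central for small $\epsilon$. With $q(x)=f(x)\chi'(x/a)/a$,

$$(1-\epsilon)\mu+\epsilon f\zeta'=-(1-\epsilon)M(0)\,q. \tag{4.1}$$

Let $\Pi$ choose $\delta$ with probability $1-\epsilon$ and $\zeta$ with probability $\epsilon$.

Take any $m$, and put $k=I\,m\circ F_0$ and $\eta=k-k_0$. The functions $T_k\delta$ are uniformly bounded, so we may suppose that $\|\psi_k\|<\infty$. We have $ET_k\delta=0$, $\langle\psi,\psi_\eta\rangle=0$ and

$$\|T_k\delta\|^2\ge\|S\delta\|^2+2\langle S\delta,T_\eta\delta\rangle=\|S\delta\|^2+2\int\eta\,G\,d\delta.$$

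It follows that

$$ER(k,\delta)\ge\|\psi_\eta\|^2+E\|S\delta\|^2+2\int_0^a\eta\mu.$$

Next, by the inequality $\|h\|^2-\|\psi\|^2\ge2\langle\psi,h-\psi\rangle$ and the constancy of $k_0f$,

$$R(k,\zeta)\ge2\int_0^akf\zeta'=2\int_0^a\eta f\zeta'.$$

By (4.1), the $\Pi$-average of $R(k,\cdot)$ is at least

$$(1-\epsilon)\Big\{E\|S\delta\|^2+\|\psi_\eta\|^2-2M(0)\int_0^a\eta q\Big\}.$$

Here $|\int_0^a\eta q|=|\int_0^a\psi_\eta q'|=O(a^{-3/2})\|\psi_\eta\|$ and $M(0)=O(e^2a)$. Completing the square shows that the last two terms in braces total at least $-O(e^4/a)$, whatever $m$ may be. The average is thus at least $E\|S\delta\|^2-O(e^3)$. Now take expectations in (2.5), and use (2.2). $\square$

**LEMMA 4.2.** *As $\epsilon\to0$, there are random central functions $\delta$ with mean zero and*

$$ED(\delta)\le\{2\kappa+o(1)\}\,e^3\nu.$$

*Proof.* Fix $\tau\in(0,1)$; the constants below may depend on it. Since $1-p$ has a triple zero at $1$, the function $r_\tau=r+\tau$ is smooth and positive on $[0,1]$. Put

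$$\Lambda(x)=\nu\int_0^{x/a}r_\tau,\qquad d(x)=2e(1+\tau)\Lambda'(x)\asymp e^{2/3}.$$

Define $s(x)$ by $\int_0^s\min(1,t/d)\,dt=\vartheta$. Thus $s=\vartheta+d/2$ if $\vartheta\ge d/2$, and $s=(2d\vartheta)^{1/2}$ otherwise. By Lemma 2.1, $\vartheta\le s\le\vartheta+d/2<1$ and $s'=O(1/a)=o(\Lambda')$.

Let $\omega$ be uniform on $[0,1)$, and let $t(x)$ be the fractional part of $\Lambda(x)+\omega$. With $x_0=\epsilon\log(1/\epsilon)$, define on $[0,a]$

$$Y=\min(1,t/d)\,1\{t<s\},\qquad \delta=(u-wY)\min(1,x/x_0), \tag{4.2}$$

and put $\delta=0$ beyond.

*Admissibility.* We have $EY=\vartheta$, so $E\delta=0$. Also $-l\le\delta\le u$ and $\delta(0)=\delta(a-)=0$. All jumps of $Y$ are downward, and between them $Y'\le\{2e(1+\tau)\}^{-1}+O(1/a)$. So $\delta$ jumps only upward, and between jumps $\delta'\ge-(1+\tau)^{-1}-o(1)>-1$. Hence $\delta$ is central.

The factor $\min(1,x/x_0)$ changes the first term of $D$ by $O(e^2x_0)=o(e^3\nu)$. It changes $W$ uniformly by $O(ex_0)=o(ea/\nu)$. Both changes are within the errors below, so we ignore this factor.

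*The first term of $D$.* Its integrand is $w^2Y(1-Y)$, which has mean at most $w^2d/6$. Its expected integral is therefore at most

$$\{\tfrac43(1+\tau)(\kappa+\tau)+o(1)\}\,e^3\nu. \tag{4.3}$$

*The second term of $D$.* The functions $Y$ and $1\{t<\vartheta\}$ differ only where $t\in[0,d]$ or $t-\vartheta\in[0,d/2]$. This set of $x$ has measure $O(e\nu)$. Replacing $Y$ by $1\{t<\vartheta\}$ thus changes $W$ by $O(e^2\nu)=o(ea/\nu)$.

Let $B_j$ be the periodic Bernoulli functions, which have mean zero and satisfy $B_{j+1}'=(j+1)B_j$ almost everywhere for $j\ge1$. Then, almost everywhere,

$$\vartheta-1\{t<\vartheta\}=B_1(\Lambda+\omega)-B_1(\Lambda-\vartheta+\omega).$$

For $L=\Lambda$ or $L=\Lambda-\vartheta$,

$$\int_x^awB_1(L+\omega)=\Big[\frac{w}{2L'}B_2(L+\omega)\Big]_x^a-\int_x^a\Big(\frac w{2L'}\Big)'B_2(L+\omega),$$

and Lemma 2.1(c) gives, uniformly,

$$\frac w{2L'}=\frac{ea}\nu\Big\{\frac1{r_\tau(y)}+o(1)\Big\},\qquad \Big(\frac w{2L'}\Big)'=\frac e\nu\Big\{\Big(\frac1{r_\tau}\Big)'(y)+o(1)\Big\}.$$

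A further integration by parts shows that $\int_x^a(1/r_\tau)'(y)B_2(L+\omega)=O(a/\nu)$. So the integral remainder above is $o(ea/\nu)$. The two boundary terms at $a$ cancel to the same accuracy, because $\vartheta(a)=0$. Hence, uniformly in $x$ and $\omega$,

$$W(x)=-\frac{ea}{\nu r_\tau(y)}\{B_2(\Lambda+\omega)-B_2(\Lambda-\vartheta+\omega)\}+o(ea/\nu).$$

As a function of $\omega$, the expression in braces is a triangular wave with mean zero and range of length $2\vartheta(1-\vartheta)=(1-p^2)/2+o(1)$. Its mean square is therefore $r^3/48+o(1)$. Since $a^3=32e\nu^3$,

$$E\int_0^aW^2=\Big\{\frac23\int_0^1\frac{r^3}{r_\tau^2}+o(1)\Big\}e^3\nu\le\{\tfrac23\kappa+o(1)\}\,e^3\nu.$$

Add (4.3), and let $\tau$ tend to zero sufficiently slowly with $\epsilon$. $\square$

Each jump in (4.2) is a gap in the support of $F$. Because $E(dx+d\delta)=dx$, the measure $dF^{-1}$ almost surely gives no mass to any prescribed Lebesgue-null set. For almost everywhere continuous weights, then, the lower bound owes nothing to common discontinuities of $m$ and $F^{-1}$.

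## 5. THE MINIMAX VARIANCE AND THE NUMBER OF OSCILLATIONS

For $F\in\mathcal K_\epsilon$ put

$$v(x)=\epsilon^{-1}\{\Phi(F^{-1}(t))-t\}\in[-1,1],\qquad t=F_0(x).$$

If $F$ is continuous, this is the value of $(\Phi-F)/\epsilon$ at the $t$-quantile of $F$. For $\beta\in(0,1)$ and an interval $J\subset[0,1]$, let $n_\beta(J)=n_\beta(F;J)$ be the number of downcrossings of $[-\beta,\beta]$ by $v$ on $aJ$. That is, it is the largest $n$ for which $aJ$ contains points $x_1<x_1'<\dots<x_n<x_n'$ with $v(x_i)\ge\beta$ and $v(x_i')\le-\beta$. Write $r(J)=\int_Jr$.

**LEMMA 5.1.** *Fix $\beta\in(0,1)$. Let $\epsilon\to0$ along a sequence, with $\delta=\delta_\epsilon$ admissible.*

(a) *$\liminf D(\delta)/(e^3\nu)\ge2\kappa$.*

(b) *If $D(\delta)/(e^3\nu)\to2\kappa$, then $n_\beta([0,y])/\nu\to r([0,y])$ for every $y\in(0,1]$.*

(c) *If $n_\beta([0,1])\le cN_\epsilon$ for a fixed $c\in(0,1]$, then $\liminf D(\delta)/(e^3\nu)\ge2\kappa(2c+c^{-2})/3$.*

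*Proof.* Passing to subsequences, we may assume that $D(\delta)=O(e^3\nu)$.

*Step 1: the cost of the crossings.* Since $(\Phi^{-1})'\ge1/\phi(0)$,

$$u-\delta\ge e(1-v),\qquad l+\delta\ge e(1+v). \tag{5.1}$$

Since $f\le\phi(0)$, the function $v(x)+x/e$ is nondecreasing on $[0,a]$. During a downcrossing, $v$ therefore takes every value in $[-\beta,\beta]$, and its first passage times at two levels differ by at least $e$ times the difference of the levels. So it spends time at least $e|B|$ in each Borel set $B\subset[-\beta,\beta]$.

Put $\Gamma(\beta)=\int_{-\beta}^\beta(1-t^2)\,dt$, and let $\beta<\beta'<1$. Treating the ranges $|v|\le\beta$ and $\beta<|v|\le\beta'$ separately, we obtain

$$\int_{aJ}(u-\delta)(l+\delta)\ge e^3\big[\Gamma(\beta)n_\beta(J)+\{\Gamma(\beta')-\Gamma(\beta)\}n_{\beta'}(J)\big]. \tag{5.2}$$

In particular $n_\beta([0,1])=O(\nu)$ for each fixed $\beta$.

*Step 2: the cost of the stays.* We claim that, for any fixed $\beta$ and nondegenerate closed interval $J$, if $n_\beta(J)/\nu\to z$ then

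$$\liminf\frac1{e^3\nu}\int_{aJ}W^2\ge\frac{2\,r(J)^3}{3z^2}. \tag{5.3}$$

In particular $z>0$.

Divide $[0,a]$ into alternating high and low phases, beginning with a high one. A high phase ends when first $v\le-\beta$, and a low phase when first $v\ge\beta$. Let $\delta^*=u$ on high phases and $\delta^*=-l$ on low ones, and put $W^*(x)=\int_x^a\delta^*$. By (5.1),

$$|\delta-\delta^*|\le\frac{(u-\delta)(l+\delta)}{e(1-\beta)}.$$

So $\sup|W-W^*|=O(e^2\nu)=o(ea/\nu)$, and $\int_0^a(W-W^*)^2=o(e^3\nu)$. It suffices to prove (5.3) for $W^*$.

The function $W$ vanishes at $a$ and has Lipschitz constant $O(e)$. Hence

$$\sup|W|^3=O(e)\int_0^aW^2=O(e^3a^3/\nu^2),$$

and so $\sup|W^*|=o(ea)$.

Let $K$ be a fixed nondegenerate closed subinterval of $[0,1)$, on which $p$ ranges from $p_-$ to $p_+$. Let $L_+$ and $L_-$ be the total lengths of the high and low phases within $aK$. From $\int_{aK}\delta^*=o(ea)$ and Lemma 2.1(b),

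$$L_\pm=\frac a2\int_K(1\pm p)+o(a).$$

At most $n_\beta(K)+2$ phases of each kind meet $aK$. A monotone function whose slope is at least $g$ in modulus has squared integral at least $g^2L^3/12$ over an interval of length $L$. Apply this to $W^*$ on each phase, and use the convexity of $L^3$:

$$\int_{aK}W^{*2}\ge\{1-o(1)\}\,e^2\,\frac{(1-p_+)^2L_+^3+(1+p_-)^2L_-^3}{12\{n_\beta(K)+2\}^2}
\ge\{\tfrac23-o(1)\}\,\frac{e^3\nu^3(|K|r_K)^3}{\{n_\beta(K)+2\}^2},$$

where

$$r_K^3=(1-p_+)^2(1+p_-)^2\{1-(p_+-p_-)/2\}.$$

If $K$ contains $1$, then $r_K=0$ and the final bound is trivial.

Now partition $J$ into $j$ equal intervals $K$. Hölder's inequality and $\sum_Kn_\beta(K)\le n_\beta(J)$ give

$$\sum_K\frac{(|K|r_K)^3}{\{n_\beta(K)+2\}^2}\ge\frac{(\sum_K|K|r_K)^3}{\{n_\beta(J)+2j\}^2}.$$

Let $\epsilon\to0$ and then $j\to\infty$. Since $\sum_K|K|r_K\to r(J)$, this proves (5.3).

*Step 3: the balance.* Let $J$ range over $[0,y]$ and $[y,1]$, omitting the second if $y=1$. Choose $\beta<\beta_1<\beta_2<\cdots\uparrow1$. Every subsequence has a further subsequence along which $n_\beta(J)/\nu$ and all the $n_{\beta_j}(J)/\nu$ converge. Call the limits $z_\beta(J)$ and $z_{\beta_j}(J)$. The latter decrease to a limit $z(J)\le z_\beta(J)$.

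Apply (5.2) with $\beta'=\beta_j$ and (5.3) at level $\beta_j$, and let $j\to\infty$. Since $\Gamma(1)=\frac43$,

$$\liminf\frac{D(\delta)}{e^3\nu}\ge\sum_J\Big[\Gamma(\beta)\{z_\beta(J)-z(J)\}+\frac23\Big\{2z(J)+\frac{r(J)^3}{z(J)^2}\Big\}\Big].$$

The function $2z+r(J)^3/z^2$ decreases on $(0,r(J)]$, and has its unique minimum $3r(J)$ at $z=r(J)$. This proves (a). Equality forces $z_\beta(J)=z(J)=r(J)$, which proves (b). For (c), take $y=1$ and use $z([0,1])\le c\kappa$. $\square$

**THEOREM 5.2.** *As $\epsilon\to0$, both $V_L(\epsilon)$ and $\sup_{\mathcal K_\epsilon}V(m_*,F)$ equal*

$$I^{-1}+A_\epsilon-\{8\pi+o(1)\}\,\epsilon^3N_\epsilon.$$

*Moreover there are priors $\Pi_\epsilon$ on $\mathcal K_\epsilon$ with*

$$\inf_m\int V(m,F)\,d\Pi_\epsilon(F)\ge V_L(\epsilon)-o(\epsilon^{43/15}). \tag{5.4}$$

*Proof.* For every prior,

$$\inf_m\int V(m,F)\,d\Pi_\epsilon(F)\le V_L(\epsilon)\le\sup_{\mathcal K_\epsilon}V(m_*,F).$$

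Lemmas 4.1 and 4.2 provide a prior for which the left side is at least $I^{-1}+A_\epsilon-\{4\phi(0)\kappa+o(1)\}e^3\nu$. Theorem 3.1 and Lemma 5.1(a) bound the right side above by an expression of the same form. The terms $O(\epsilon^3)$ are absorbed because $\nu\to\infty$. Finally, $4\phi(0)\kappa e^3\nu=8\pi\epsilon^3N_\epsilon$. $\square$

**THEOREM 5.3.** *Fix $\beta\in(0,1)$, and let $\epsilon\to0$.*

(a) *For any priors satisfying (5.4), and every $y\in(0,1]$,*

$$\frac{n_\beta(F;[0,y])}{N_\epsilon}\longrightarrow\frac1\kappa\int_0^y\{1-p(t)^2\}^{2/3}dt\qquad\text{in }\Pi_\epsilon\text{-probability}.$$

(b) *Fix $c\in(0,1)$, and let $\mathcal K_\epsilon^c$ consist of those $F\in\mathcal K_\epsilon$ with $n_\beta(F;[0,1])\le cN_\epsilon$. Then*

$$\inf_m\sup_{\mathcal K_\epsilon^c}V(m,F)\le V_L(\epsilon)-8\pi\Big\{\frac{2c+c^{-2}}3-1+o(1)\Big\}\epsilon^3N_\epsilon.$$

*Proof.* Integrate the inequality of Theorem 3.1 with respect to $\Pi_\epsilon$. By (5.4) and Theorem 5.2, the mean of $D(\delta)/(e^3\nu)$ is at most $2\kappa+o(1)$. By Lemma 5.1(a), its infimum over admissible $\delta$ is at least $2\kappa-o(1)$. It therefore tends to $2\kappa$ in probability.

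By Lemma 5.1(b) and a subsequence argument, for each $\tau>0$ there is a $\tau'>0$ such that, for small $\epsilon$,

$$D(\delta)\le(2\kappa+\tau')e^3\nu\quad\Longrightarrow\quad|n_\beta([0,y])/\nu-r([0,y])|<\tau.$$

This proves (a). Part (b) follows from Theorem 3.1, Lemma 5.1(c) and Theorem 5.2. $\square$

Since $(2c+c^{-2})/3>1$, part (b) shows that for small $\epsilon$ no subclass whose members cross the band a bounded number of times has the same minimax variance as $\mathcal K_\epsilon$.

## 6. COMPARISON OF $m_0$ AND THE TRIMMED MEAN

Let $m^{(\alpha)}=1_{[\alpha,1-\alpha]}/(1-2\alpha)$, $0\le\alpha<\frac12$, generate the $\alpha$-trimmed mean.

**THEOREM 6.1.** *As $\epsilon\to0$,*

$$\sup_{\mathcal K_\epsilon}V(m_0,F)-I^{-1}\sim\frac{5437}{800}A_\epsilon,\qquad \inf_\alpha\sup_{\mathcal K_\epsilon}V(m^{(\alpha)},F)-I^{-1}\sim\frac{10}{21}\,\epsilon a^2.$$

*In particular, for all sufficiently small $\epsilon$,*

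$$I^{-1}<V_L(\epsilon)<\sup_{\mathcal K_\epsilon}V(m_0,F)<\inf_\alpha\sup_{\mathcal K_\epsilon}V(m^{(\alpha)},F).$$

*Proof.* Inequality (3.2) holds also for $k=k_0$, and

$$\langle\psi,S\delta\rangle=\int_0^a\delta\,(k_0\psi-k_0')f=0.$$

So $R(k_0,\delta)\le\|S\delta\|^2$, with equality for central $\delta$. By (2.4) and Lemma 2.1,

$$\|S\delta\|^2\le\phi(0)e^2a\Big\{\int_0^1(1+p)^2+o(1)\Big\}.$$

With $x_0=\epsilon\log(1/\epsilon)$, the central function equal to $-l\min\{1,x/x_0,(a-x)/x_0\}$ on $[0,a]$ attains this bound asymptotically, since $\int_0^aW^2=O(e^2a^3)$. Now $\int_0^1(1+p)^2=5437/1848$, and the first assertion follows from (2.1) and (2.2).

The maximum variance of the trimmed mean is infinite if $\alpha\le\epsilon$. Otherwise define $\xi$ by $F_0(\xi)=1-\alpha$, and put $g=I/(1-2\alpha)$. The maximum is attained when $\delta=u$ on $[0,\xi]$ (Wiens, Wu and Zhou 1998, Theorem 2.1). Then $\psi_k+T_k\delta$ is

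$$h(x)=g\{x\wedge\xi+u(x\wedge\xi)\},$$

and so

$$R=\int_0^\infty\big[\{h(x)-\psi(x)\}^2+2g\,u(x\wedge\xi)\,\psi(x)\big]f(x)\,dx. \tag{6.1}$$

Both terms of the integrand are nonnegative.

If $\xi>a$ and $g=1+O(a^{7/2})$, Lemma 2.1 shows that the contribution of $[0,a]$ to (6.1) is asymptotic to

$$\frac{\phi(0)a^7}{36}\int_0^1y^2(1-y^2)^2dy+2\epsilon a^2\int_0^1y\{1-p(y)\}\,dy\ \sim\ \Big(\frac2{21}+\frac17\Big)\epsilon a^2=\frac5{21}\,\epsilon a^2. \tag{6.2}$$

Any choice of $\alpha$ with $R=O(a^7)$ satisfies these two conditions. Indeed $\xi>2$ eventually, since otherwise $h$ would be constant on $[2,3]$, where $\psi(x)=x$. Then $h-\psi=(g-1)x$ on $[1,2]$, so that $g=1+O(a^{7/2})$. Thus (6.2) is an asymptotic lower bound for $\inf_\alpha R$.

For the upper bound take $\xi=b$. Then

$$(g-1)\int_0^bf=\int_0^a(k_0-1)f=\int_0^a(\psi-x)\,\psi f=O(a^5).$$

So (6.2) applies, and the contribution of $(a,\infty)$ to (6.1) is $O(a^{10})$. The second assertion now follows from (2.2). The final inequalities follow from the two assertions and Theorem 5.2. $\square$
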